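# The Limits of Culpability-Guided Repair over Sequences of Business Rule Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corea, Thimm and Delfmann assess a business rule by summing its culpability over a sequence of cases, and recommend revising rules in the resulting order. We ask how good this recommendation can be, whichever measure is summed. Suppose that the top-ranked rule is repeatedly deleted, with ties broken by a fixed order, until all $N$ cases are consistent, although $k\ge2$ deletions would suffice. We show that the best worst-case guarantee of any measure is exactly $(k-1)N+1$ deletions, against $kN$ for repairing each case on its own. For $n$ rules, fixed $k$ and arbitrarily many cases, the best guarantee is $\Theta(n^{(k-1)/(k+1)})$ if the measure may be tailored to the rule set. Finally, every measure satisfying three of the proposed rationality postulates can be led to delete all rules except two whose deletion alone would have sufficed. The lower bounds need no complexity assumptions.

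## 1 Introduction

A company typically applies one set of business rules to many *cases*, each of which supplies its own facts. Some cases then lead to contradictory conclusions. As the facts cannot be changed, it is the rules that must be revised. To find the right ones, Corea, Thimm and Delfmann [5] compute the *culpability* of each rule in each case and add up these values. The resulting *Σ-induced* measure ranks the rules for the modeller.

Consider, for instance, a loan process with the following rules:

$$\begin{aligned}
\alpha_1&:\ \mathit{platinum}\to\mathit{approve} & \beta_1&:\ \mathit{overdrawn}\to\neg\mathit{approve}\\
\alpha_2&:\ \mathit{employee}\to\mathit{approve} & \beta_2&:\ \mathit{insolvent}\to\neg\mathit{approve}\\
&& \beta_3&:\ \mathit{minor}\to\neg\mathit{approve}.
\end{aligned}$$

Assume that each $\alpha_i$ clashes with $\beta_1$ in four cases, with $\beta_2$ in two, and with $\beta_3$ in one. If conflicts are counted, $\beta_1$ ranks first. Once it is deleted, $\beta_2$ ranks first, and then $\beta_3$. Three rules are lost, although deleting $\alpha_1$ and $\alpha_2$ would have been enough. This is the familiar bad example for greedy covering [9], and one might hope that a better measure avoids such losses. Two questions arise:

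1. How close to a smallest repair can the best Σ-induced measure come?
2. How does the answer change if the measure must satisfy the rationality postulates of [5]?

Culpability values have been used to resolve inconsistencies in [2], and experiments in [3] show that computing smallest correction sets loses less information than earlier approaches. For counting conflicts, the analysis of greedy covering [9] gives a ratio logarithmic in the number of conflicts, but that number can be exponential. We know of no earlier bound on repair quality that covers all measures.

We answer the first question with matching upper and lower bounds, both in the number of cases and, for measures tailored to the rule set, in the number of rules (Section 3). These bounds extend to measures that blame groups of rules. We then show that the postulates allow a nearly optimal guarantee in the number of cases, but essentially none in the number of rules (Section 4). Section 2 fixes the notation and Section 5 concludes. All proofs are in Appendix A.

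## 2 Preliminaries

**Business Rule Bases.** We use the language of [5], with an unlimited supply of atoms. A *fact* is a literal. A *rule* has the form $l_1,\dots,l_j\to l_0$, with literals $l_i$ and $j\ge1$ *premises*. A *rule base* $\mathcal B$ is a finite set of facts and rules. It is *inconsistent* if closing its facts under its rules yields both $a$ and $\neg a$ for some atom $a$.

We write $\mathsf{MI}(\mathcal B)$ for the set of minimal inconsistent subsets of $\mathcal B$. A rule is *free* if it lies in none of them, and $\nu(\mathcal B)$ is the number of non-free rules.

A *sequence of cases* over a rule set $\mathcal R$ is a tuple $\mathcal M=(\mathcal B_1,\dots,\mathcal B_N)$ with $\mathcal B_i=\mathcal F_i\cup\mathcal R$. Throughout, every fact set $\mathcal F_i$ is consistent, and cases may repeat. A set $Y\subseteq\mathcal R$ *repairs* a case $\mathcal B$ if $\mathcal B\setminus Y$ is consistent, and it repairs $\mathcal M$ if it repairs every case. The sizes of smallest repairs are $\tau(\mathcal B)$ and $\tau(\mathcal M)$.

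**Culpability Measures.** We allow blame to be assigned to small groups of rules.

**Definition 1 (Σ-induced measure).** A *culpability measure of order $d$* assigns a finite real value $\mathcal C(\mathcal B,D)\ge0$ to every rule base $\mathcal B$ and every nonempty set $D$ of at most $d$ of its rules. It induces
$$m^\Sigma_{\mathcal C}(\mathcal M,D)=\sum_{i=1}^N\mathcal C(\mathcal B_i,D).$$

Order 1 is the setting of [5] and is meant unless stated otherwise. Three measures from that work serve as baselines.

- $\mathcal C_D(\mathcal B,r)$ is 1 if $r$ is non-free, and 0 otherwise.
- $\mathcal C_\#(\mathcal B,r)$ is the number of $M\in\mathsf{MI}(\mathcal B)$ containing $r$.
- $S^*$ is the adjusted Shapley value [4] of the inconsistency measure $|\mathsf{MI}(\cdot)|$.

To define $S^*$, for $\alpha\in E\subseteq\mathcal B$ put
$$P_\alpha(E)=\frac{(|E|-1)!\,(|\mathcal B|-|E|)!}{|\mathcal B|!}\bigl(|\mathsf{MI}(E)|-|\mathsf{MI}(E\setminus\{\alpha\})|\bigr).$$
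Then
$$S^*(\mathcal B,r)=\sum_{E\ni r}P_r(E)+\sum_{E:\ r\text{ non-free in }E}\frac1{\nu(E)}\sum_{\text{facts }f\in E}P_f(E).$$
We use the following identity of Hunter and Konieczny [7]:
$$\sum_{E\ni\alpha}P_\alpha(E)=\sum_{M\in\mathsf{MI}(\mathcal B),\ \alpha\in M}\frac1{|M|}.\tag{1}$$

**Following the Recommendation.** Fix an arbitrary linear order on rules.

**Definition 2 (Guided repair).** While some case is inconsistent, the *repair guided by* $\mathcal C$ performs a *round*: it deletes from the shared rule set a set $D$ of largest Σ-induced value, and then recomputes all values. Ties go to the smaller set, and then to the lexicographically first. The total number of deleted rules is $\operatorname{del}_{\mathcal C}(\mathcal M)$.

In the terms of voting theory, this resembles a sequential scoring rule [10,13] in which the cases are the voters.

## 3 Repair Guarantees for Sequences of Business Rule Cases

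Assume that $\tau(\mathcal M)\le k$. Repairing each case optimally, without regard to the others, deletes at most $kN$ rules. For fixed $k$, a smallest common repair can also be found in polynomial time, by trying all sets of at most $k$ rules. The losses shown below are therefore not caused by computational hardness.

### 3.1 Baseline measures and an upper bound

The baseline measures have no guarantee in terms of $k$ and $N$.

**Proposition 1.** *For every $t\ge5$ there is a sequence $\mathcal M$ of two cases, over $O(t^2)$ rules with one premise each, such that $\tau(\mathcal M)\le2$ and $\operatorname{del}_{\mathcal C}(\mathcal M)\ge t$ for each $\mathcal C\in\{\mathcal C_D,\mathcal C_\#,S^*\}$.*

The size of a smallest repair is itself a standard inconsistency measure (cf. [11]), and marginal contributions are a standard way to obtain element-based measures (cf. [12]). Combining the two gives, for any order $d$,
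$$\mathcal C_\tau(\mathcal B,D)=\tau(\mathcal B)-\tau(\mathcal B\setminus D).$$

**Proposition 2.** *Let $k\ge d$. If $\mathcal M$ has $N$ cases and $\tau(\mathcal M)\le k$, then the measure $\mathcal C_\tau$ of order $d$ satisfies $\operatorname{del}_{\mathcal C_\tau}(\mathcal M)\le(k-d)N+d$.*

### 3.2 The optimal guarantee in the number of cases

The proof of Proposition 2 uses the existence of a common repair in the first round only. Our main result is that no measure can guarantee more.

**Proposition 3.** *For all $k>d\ge1$ and $N\ge1$ there is a rule set $\mathcal R$ with the following property. For every culpability measure $\mathcal C$ of order $d$, some sequence $\mathcal M$ of $N$ cases over $\mathcal R$ satisfies*
$$\tau(\mathcal M)\le k\qquad\text{and}\qquad\operatorname{del}_{\mathcal C}(\mathcal M)\ge(k-d)N+d.$$
*Moreover, whenever $q\ge1$ of these cases are consistent after a round, at least $(k-d)q+d$ rules have been deleted. The rules have at most two premises, and for fixed $d$ their number is polynomial in $kN$.*

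For example, two deletions may repair all $N$ cases while the guided repair needs $N+1$. Blaming pairs of rules does not remove the problem, since it reappears at $k=3$.

Note that $\mathcal R$ is chosen before $\mathcal C$. The bound thus covers measures that know the original rule set, and hence which rules have been deleted. In particular, it covers a ranking that is computed once and never updated.

The proof rests on the following lemma. It says that the winner of a round need reveal only little about each case, however much information the real values encode.

**Lemma 1.** *Let $O$ be a nonempty finite linearly ordered set, let $A_1,\dots,A_N$ be nonempty finite sets, and let $\sigma_i:A_i\to\mathbb R^O$. There are $o\in O$ and sets $A_i'\subseteq A_i$ with $|A_i'|\ge|A_i|/|O|$ such that, for all $(x^1,\dots,x^N)\in\prod_iA_i'$, the first maximal coordinate of $\sum_i\sigma_i(x^i)$ is $o$.*

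The balancing step in its proof is a form of the power diagram assignment of Aurenhammer, Hoffmann and Aronov [1]. Our use of the lemma borrows two ideas from communication complexity: maintaining a large product set against an oracle [8], and fixing coordinates that have become too predictable [6].

### 3.3 The optimal guarantee in the number of rules

Companies often have far more cases than rules, so guarantees that are independent of $N$ are also of interest.

**Proposition 4.** *For all $k>d\ge1$ and $n\ge2k$ there is a set $\mathcal R$ of $n$ rules such that, for every culpability measure $\mathcal C$ of order $d$, some sequence $\mathcal M$ over $\mathcal R$ satisfies*
$$\tau(\mathcal M)\le k\qquad\text{and}\qquad\operatorname{del}_{\mathcal C}(\mathcal M)\ge\left\lfloor\tfrac12\,n^{(k-d)/(k+1)}\right\rfloor.$$

Here the number of cases depends on $\mathcal C$, and the rules may have many premises. The exponent cannot be improved.

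**Proposition 5.** *Fix $k>d\ge1$. For every set $\mathcal R$ of $n$ rules there is a culpability measure $\mathcal C$ of order $d$, depending on $\mathcal R$, $k$ and the tie-breaking order, such that*
$$\operatorname{del}_{\mathcal C}(\mathcal M)=O\bigl(n^{(k-d)/(k+1)}\bigr)$$
*for all sequences $\mathcal M$ over $\mathcal R$ with $\tau(\mathcal M)\le k$. The constant depends only on $k$ and $d$.*

For order 1 and $k=2$, the optimal guarantee of tailored measures is therefore $\Theta(n^{1/3})$. The measure attaining it is artificial, as it blames rules that take part in no conflict.

## 4 Rationality Postulates and Repair

We return to order 1. Let $\hat V(\mathcal M)$ be the largest Σ-induced value of a rule, or 0 if there is no rule. Let $\mathcal M\cup\{r\}$ be the result of adding $r$ to the shared rule set. The following postulates are from [5].

- **Rule Symmetry (RS).** The values do not depend on the order of the cases.
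- **Rule Minimality (RM).** A rule that is free in every case has value 0.
- **Multiset Consistency (CO).** $\hat V(\mathcal M)=0$ iff every case is consistent.
- **Multiset Monotony (MO).** $\hat V(\mathcal M\cup\{r\})\ge\hat V(\mathcal M)$.
- **Multiset Free Formula Independence (IN).** If $r$ is free in every case of $\mathcal M\cup\{r\}$, then $\hat V(\mathcal M\cup\{r\})=\hat V(\mathcal M)$.

All three baseline measures satisfy RM, CO and IN [5]. These postulates already force the behaviour seen in the introduction, at every scale.

**Proposition 6.** *Let $m^\Sigma_{\mathcal C}$ satisfy RM, CO and IN. For every $n\ge3$ there is a sequence over $n$ rules, with one premise each, such that two of the rules form a repair and the repair guided by $\mathcal C$ deletes exactly the other $n-2$. No round involves a tie for first place.*

The sequence constructed here has very many cases. In terms of $N$, the postulates cost little.

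**Proposition 7.** *For every $0<\varepsilon\le1$ there is a measure $\mathcal C$ such that $m^\Sigma_{\mathcal C}$ satisfies RS, RM, CO, MO and IN, and $\operatorname{del}_{\mathcal C}(\mathcal M)<(\tau(\mathcal M)+\varepsilon)N$ for every sequence $\mathcal M$ of $N$ cases.*

Table 1 collects the results for order 1.

| Measures | Guarantee for $N$ cases | Guarantee for $n$ rules |
|---|---|---|
| $\mathcal C_D$, $\mathcal C_\#$, $S^*$ | none, even for $N=2$ | between $n-2$ and $n$ |
| best satisfying the five postulates | between $(k-1)N+1$ and $(k+\varepsilon)N$ | between $n-2$ and $n$ |
| best of all | exactly $(k-1)N+1$ | $\Theta(n^{(k-1)/(k+1)})$, if tailored to $\mathcal R$ |

**Table 1.** Worst-case number of deletions when a fixed number $k\ge2$ would suffice.

## 5 Conclusion

Summing culpability values is meant to exploit the interrelations between cases. For repair by deletion, we have determined how far it can do so in the worst case: it lowers the bound $kN$ of separate repairs to $(k-1)N+1$, and no further. This does not diminish Σ-induced measures as descriptions of where conflicts occur. It does suggest that tools which promise small repairs should test candidate repairs against all cases jointly, for instance by the hitting set methods of [3].

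We leave open the optimal guarantee in $N$ for randomised measures and for rules with a single premise. We also do not know whether one measure can attain the bound of Proposition 5 for all rule sets at once.

## Appendix A: Proofs of Technical Results

We write $[t]=\{1,\dots,t\}$.

### Proof of Proposition 1

Read a rule with one premise as a directed edge. For each $h\in[t]$, build a *branch* from an atom $a$ to an atom $c$, with no other atoms shared between branches. Branch $h$ is a series of $t+1$ segments. Each of its first $h$ segments consists of three parallel routes, and each other segment of one route. A route is a path of two rules through a fresh atom. Branch $h$ thus contains $3^h$ paths from $a$ to $c$.

For $i=1,2$, add the rule $r_i:c\to z_i$ and let $\mathcal F_i=\{a,\neg z_i\}$. Then $\{r_1,r_2\}$ is a repair. While both rules are present, the minimal inconsistent subsets of case $i$ consist of $\mathcal F_i$, $r_i$ and one surviving path from $a$ to $c$. Each has two facts and $\ell=2t+3\ge13$ rules.

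Under $\mathcal C_D$, every rule on a surviving path has Σ-induced value 2, while $r_1$ and $r_2$ have value 1. So neither is deleted while a path survives, and destroying all paths takes at least $t$ deletions.

For the other two measures, suppose that $r_1,r_2$ are present, branches $1,\dots,h$ are intact, and the other branches contain no path from $a$ to $c$. The number of paths is then $p<\frac32 3^h$. Call the rules in the single-route segments of branch $h$ *bottlenecks*. Under $m^\Sigma_{\mathcal C_\#}$, bottlenecks have value $2\cdot3^h$, the rules $r_i$ have value $p$, and all other rules have value at most $2\cdot3^{h-1}$.

Every inconsistent subset $E$ of a case has $\nu(E)\ge\ell$. Applying (1) to a rule $r$ and to the two facts of each case gives
$$0\le(\ell+2)\,m^\Sigma_{S^*}(\mathcal M,r)-m^\Sigma_{\mathcal C_\#}(\mathcal M,r)\le\frac{4p}{\ell}<\frac12\,3^h,$$
where $\mathcal M$ is the current sequence. Hence both measures delete a bottleneck. This destroys exactly the paths of branch $h$. By induction, there are $t$ rounds. ∎

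### Proof of Proposition 2

Assume that some case is inconsistent. Let $\Phi$ be the sum of $\tau(\mathcal B)$ over the current cases. Each round deletes a set that lowers $\Phi$ as much as possible.

Deleting $\min(d,\tau(\mathcal M))$ rules of a smallest repair of $\mathcal M$ would leave $\Phi\le(k-d)N$. So this inequality holds after the first round, which deletes at most $d$ rules.

In a later round, let $e=\min(d,\Phi)$. Some set of at most $e$ rules lowers $\Phi$ by at least $e$: repeatedly take a rule from a smallest repair of a case that is still inconsistent. If $\Phi\ge d$, the chosen set $D$ therefore lowers $\Phi$ by at least $d\ge|D|$. If $\Phi<d$, it lowers $\Phi$ to zero, and $|D|\le\Phi$ because ties go to smaller sets. Thus the later rounds delete at most $(k-d)N$ rules in total. ∎

### Proof of Lemma 1

Fix $i$. For $q\in\mathbb R^O$ define
$$f_i(q)=\frac1{|A_i|}\sum_{x\in A_i}\max_{o}\bigl(\sigma_i(x)_o-q_o\bigr)+\frac1{|O|}\sum_oq_o.$$
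This function is continuous, and it is unchanged when a constant is added to all coordinates of $q$. If $\min_oq_o=0$, then $f_i(q)\ge\min_{x,o}\sigma_i(x)_o+\frac1{|O|}\sum_oq_o$. Hence $f_i$ has a global minimiser $q^i$.

Let $A_i(o)$ be the set of $x\in A_i$ for which $o$ is a maximal coordinate of $\sigma_i(x)-q^i$. Decreasing $q^i_o$ by a sufficiently small $\delta>0$ changes $f_i$ by
$$\delta\left(\frac{|A_i(o)|}{|A_i|}-\frac1{|O|}\right).$$
This is nonnegative, so $|A_i(o)|\ge|A_i|/|O|$ for every $o$.

Now let $o$ be the first maximal coordinate of $\sum_iq^i$, and put $A_i'=A_i(o)$. If $x^i\in A_i'$ for all $i$, then for every $o'\in O$,
$$\sum_i\bigl(\sigma_i(x^i)_o-\sigma_i(x^i)_{o'}\bigr)\ge\sum_i\bigl(q^i_o-q^i_{o'}\bigr)\ge0.$$
The last inequality is strict when $o'$ precedes $o$. ∎

### Proof of Proposition 3

Put $T=(k-d)N+d\le kN$. Positive integers $b$ and $\ell$ are chosen below.

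**The rule set.** Let $V$ be the union of $k$ disjoint sets of size $b$. A *key* is a set containing exactly one element of each. Let $K$ be the set of all $b^k$ keys. For $v\in V$, $j\in[\ell]$ and $h\in[T]$, the set $\mathcal R$ contains the rules
$$c_0\to p_v,\qquad p_v,\,s_{j,v}\to e_{j,h},\qquad c_{j-1},\,e_{j,h}\to c_j.$$
We identify $v$ with the rule $c_0\to p_v$, so that keys are sets of rules. There are $n\le3k\ell Tb$ rules.

A list of keys $x=(x_1,\dots,x_\ell)\in K^\ell$ defines the case with facts
$$\mathcal F_x=\{c_0,\neg c_\ell\}\cup\{s_{j,v}:j\in[\ell],\ v\in x_j\}.$$
After any deletions, this case is inconsistent exactly when $c_\ell$ is derivable. We claim:

- **(a)** Each key $x_j$ repairs the case $x$.
- **(b)** If $|Y|<T$ and $Y$ repairs the case $x$, then $x_j\subseteq Y$ for some $j$.

For (a), deleting $x_j$ makes all $e_{j,h}$ underivable, and hence also $c_j,\dots,c_\ell$. For (b), suppose that for each $j$ there is $v\in x_j\setminus Y$. The $T$ pairs of rules leading from $p_v,s_{j,v},c_{j-1}$ to $c_j$ are disjoint, so one pair avoids $Y$. By induction on $j$, the atom $c_\ell$ is derivable.

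**Parameters.** Put
$$u=3kN\ell,\qquad b=4\ell u^{d+1}(3k\ell T)^d,\qquad L=n^d,\qquad\theta=(1+1/N)\,b^{-k}.$$
Every round chooses among at most $L$ sets. Since $L\le(3k\ell T)^db^d$ and $\theta\le2b^{-k}$,
$$\ell\,u^{d+1}b^{k-d-1}\theta\le\frac1{2L}.\tag{2}$$
For fixed $d$, the number $L$ is bounded by a polynomial in $kN\ell$. Taking $\ell$ to be a sufficiently large multiple of $(kN)^3$, with a factor depending only on $d$, therefore gives $\ell>NT\log_2(2L)$. As $(1+1/N)^N\ge2$,
$$(1+1/N)^\ell>(2L)^T.\tag{3}$$
With this choice, $n$ is polynomial in $kN$.

**Invariants.** Fix $\mathcal C$. After $s$ steps of the construction, we have a set $Y\subseteq\mathcal R$ and, for each $i\in[N]$, a set of lists $A_i\subseteq K^\ell$ and a set of positions $J_i\subseteq[\ell]$. All lists in $A_i$ agree on $J_i$, and we call the keys at these positions *frozen for $i$*. We maintain:

1. On every sequence of cases in $\prod_iA_i$, the guided repair performs at least $s$ rounds and deletes exactly $Y$ in the first $s$.
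2. For $j\notin J_i$, no key occurs at position $j$ in more than $\theta|A_i|$ lists of $A_i$.
3. $|A_i|\ge(2L)^{-s}\,\theta^{|J_i|}\,b^{k\ell}$.
4. $|x_j\cap Y|\le d$ for all $x\in A_i$ and $j\notin J_i$.
5. A key frozen for $i$ shares at most $d$ rules with the union of all keys frozen earlier for indices other than $i$.

These hold initially, with $s=0$, $Y=J_i=\emptyset$ and $A_i=K^\ell$.

Suppose that $|Y|<T$ and that $Y$ repairs $q\ge1$ cases of a sequence in $\prod_iA_i$. By (b), each of these cases has a key contained in $Y$. By invariant 4 and $k>d$, this key is frozen for that case. Considering these $q$ keys in order of freezing, invariant 5 gives
$$|Y|\ge k+(q-1)(k-d)=(k-d)q+d.\tag{4}$$
In particular $q<N$. So while $|Y|<T$, the guided repair performs another round on every sequence in the product.

**One step.** Let $|Y|<T$. Apply Lemma 1 to the sets available for deletion, in their tie-breaking order, with
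$$\sigma_i(x)_D=\mathcal C\bigl(\mathcal F_x\cup(\mathcal R\setminus Y),D\bigr).$$
We obtain sets $A_i'\subseteq A_i$ with $|A_i'|\ge|A_i|/L$, on whose product the next round always deletes the same set $D$. Add $D$ to $Y$. Then treat $i=1,\dots,N$ in turn, as follows.

Let $U$ be the union of $Y\cap V$ and all keys frozen so far. Then $|U|\le T+d+kN\ell\le u$. At most $u^{d+1}b^{k-d-1}$ keys have more than $d$ elements in $U$. By invariant 2 and (2), at most $|A_i|/(2L)$ lists of $A_i$ have such a key at a position outside $J_i$. Remove these lists from $A_i'$. At least $|A_i|/(2L)$ lists remain, and they form the new $A_i$.

Next, as long as some key occurs at some position $j\notin J_i$ in more than $\theta|A_i|$ lists, keep only these lists and add $j$ to $J_i$. Each such restriction retains more than a fraction $\theta$ of the lists.

When this stops, invariants 2 and 3 hold for $i$ with $s+1$ in place of $s$. Invariants 4 and 5 hold by the removal of lists above and the choice of $U$. Invariant 1 holds because we have passed to subsets of the $A_i'$.

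**A common repair.** Stop as soon as $|Y|\ge T$, which happens after $s\le T$ steps. Since $|A_i|\le b^{k(\ell-|J_i|)}$, invariant 3 gives $(1+1/N)^{|J_i|}\le(2L)^T$. By (3), there is a position $j_i\notin J_i$ for every $i$.

By invariant 2, at least $1/\theta=b^kN/(N+1)$ keys occur at position $j_i$ in $A_i$. Each $i$ thus excludes at most $b^k/(N+1)$ keys, so some key $X$ is excluded by no $i$. Choose $x^i\in A_i$ with $x^i_{j_i}=X$, and let $\mathcal M$ consist of these $N$ cases.

By (a), $X$ repairs $\mathcal M$, so $\tau(\mathcal M)\le k$. By invariant 1, $\operatorname{del}_{\mathcal C}(\mathcal M)\ge T$. Finally, $\mathcal M$ belongs to the product at every step. The claim about $q$ consistent cases therefore follows from (4) while fewer than $T$ rules are deleted, and from $q\le N$ afterwards. ∎

### Proof of Proposition 4

Let $T=\lfloor\frac12n^{(k-d)/(k+1)}\rfloor$. We may assume $T\ge1$. Put $b=n-T$, so that $b\ge n/2\ge\max(T,k)$. The $n$ rules are
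$$\rho_v:\ c\to p_v\quad(v\in[b]),\qquad\qquad p_1,\dots,p_b\to z_h\quad(h\in[T]).$$
For each $T$-element set $Z\subseteq[b]$, let
$$\mathcal F_Z=\{c,\neg z_1,\dots,\neg z_T\}\cup\{p_v:v\in Z\}.$$
Deleting any $\rho_v$ with $v\notin Z$ repairs this case. In contrast, the case stays inconsistent if fewer than $T$ rules are deleted and every deleted $\rho_v$ has $v\in Z$.

Give each case $Z$ a real weight $w_Z$, to be read as its multiplicity. After a set $Y$ has been deleted, the difference between the Σ-induced values of two sets $D,D'$ is a linear form in $w$. There are finitely many such forms. Choose a strictly positive $w$ at which none vanishes, except those that are identically zero.

Using these weights, perform rounds until at least $T$ rules are deleted, ignoring the stopping condition. Fewer than $T$ rules are deleted before the last round. Hence there is a case $Z^*$ that is still inconsistent when that round begins.

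The at most $T$ winners are certified by $Q\le T(n^d-1)$ forms, each comparing a winner with a rival. Each form is identically zero or positive at $w$. Any nonnegative weights that keep the latter forms positive produce the same rounds.

Let $a_Z\in\mathbb R^Q$ list the coefficients of $w_Z$ in these forms. Carathéodory's theorem for cones states that a nonnegative combination of vectors in $\mathbb R^Q$ is a nonnegative combination of at most $Q$ of them. Apply it to $\sum_{Z\ne Z^*}w_Za_Z$, and keep $w_{Z^*}$ unchanged. The new weights give the same values to all $Q$ forms. Their support contains $Z^*$ and has size at most $Q+1\le Tn^d$.

Perturb the positive weights slightly to rationals, scale them to integers, and let $\mathcal M$ have these multiplicities. The guided repair of $\mathcal M$ makes the same choices, and $Z^*$ prevents it from stopping early. Thus $\operatorname{del}_{\mathcal C}(\mathcal M)\ge T$.

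The number of $k$-element subsets of $[b]$ contained in some $Z$ of the support is at most
$$Tn^d\binom Tk\le Tn^d\Bigl(\frac{2T}{n}\Bigr)^k\binom bk\le\frac12\binom bk,$$
since $(2T)^{k+1}\le n^{k-d}$. So some $k$-element set $X$ is contained in no such $Z$, and $\{\rho_v:v\in X\}$ repairs $\mathcal M$. ∎

### Proof of Proposition 5

The measure tests many candidate repairs in each round and uses the deleted rules to record its progress. We may assume that $n$ is large. Put $t=\lceil n^{(k-d)/(k+1)}\rceil$, and let $h$ be a sufficiently large constant multiple of $t$. Note that $h=o(n)$.

Let $W$ consist of the last $dh$ rules of $\mathcal R$ in the tie-breaking order, and split it into sets $W_1,\dots,W_h$ of size $d$. Split the other rules into *zones* $G_0,\dots,G_k$, each of size at least $n/(2k+2)$. Split each zone into as few *blocks* of size at most $t$ as possible. A *test* is a union of at most $k$ blocks, so every test misses some zone.

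There are $O((n/t)^k)=O(tn^d)$ tests, and each zone has $\Omega(n^d)$ subsets of size $d$. The constants here do not depend on $h$. For $h$ as chosen, we can therefore give the tests $Z$ distinct *labels* $(s,D)$ with
$$0\le s\le h-2,\qquad |D|=d,\qquad D\subseteq G_{s\bmod(k+1)},\qquad Z\cap G_{s\bmod(k+1)}=\emptyset.$$

For $\mathcal B=\mathcal F\cup(\mathcal R\setminus Y)$, define the following values to be 1. All other values of $\mathcal C$ are 0.

1. If $Y=W_1\cup\dots\cup W_s$ with $0\le s\le h-2$: the value of $W_{s+1}$, and of every $D$ such that $(s,D)$ labels a test $Z$ with $\mathcal B\setminus(Z\cup W)$ consistent.
2. If $Y\cap W=W_1\cup\dots\cup W_s$ and $(s,Y\cap G_{s\bmod(k+1)})$ labels a test $Z$: the value of the first rule of $Z\setminus Y$, or of $W_h$ if $Z\subseteq Y$.
3. If $W_h\subseteq Y$: the value of the first rule of $W\setminus Y$, if there is one.

These three situations are mutually exclusive.

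Let $\mathcal M$ have $N$ cases and $\tau(\mathcal M)\le k$. Say that a test $Z$ *passes* if $Z\cup W$ repairs $\mathcal M$. Some test passes, because a smallest repair meets at most $k$ blocks.

In situation 1, the set $W_{s+1}$ has Σ-induced value $N$. Another set $D$ has value $N$ exactly if $(s,D)$ labels a passing test, and then $D$ precedes $W_{s+1}$ in the tie-breaking order. So, unless it finishes earlier, the guided repair deletes $W_1,\dots,W_s$ and then a set $D$, where $(s,D)$ labels a passing test $Z$.

Since $Z$ avoids the zone of $D$, situation 2 then applies until $Z$ and $W_h$ are deleted. Situation 3 deletes the rest of $W$. At that point all cases are consistent, and at most $dh+d+kt=O(t)$ rules have been deleted. ∎

### Proof of Proposition 6

Consider the rules $\alpha_i:a_i\to z$ and $\beta_j:b_j\to\neg z$, and the fact sets $\mathcal F_{ij}=\{a_i,b_j\}$. Let $S$ be a finite set of such rules containing $\alpha_i$ and $\beta_j$. These two are the only non-free rules of $\mathcal F_{ij}\cup S$.

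We first show that $\mathcal C(\mathcal F_{ij}\cup S,\alpha_i)$ does not depend on $S$. In the case with facts $\{a_i,\neg z\}$, only $\alpha_i$ is non-free. By RM, CO and IN, applied to this single case, $\alpha_i$ has a value $\gamma>0$ independent of $S$, and all other rules have value 0.

Take $g$ copies of this case and one case with facts $\mathcal F_{ij}$. Let $S'$ be $S$ together with one further rule of the above kinds. This rule is free in all these cases. For large $g$, the largest Σ-induced value is that of $\alpha_i$, both over $S$ and over $S'$. By IN,
$$g\gamma+\mathcal C(\mathcal F_{ij}\cup S,\alpha_i)=g\gamma+\mathcal C(\mathcal F_{ij}\cup S',\alpha_i).$$
Induction from $S=\{\alpha_i,\beta_j\}$ proves the claim. The same argument with the facts $\{b_j,z\}$ applies to $\beta_j$.

Write $u_{ij}$ and $v_{ij}$ for the values of $\alpha_i$ and $\beta_j$ in the case with facts $\mathcal F_{ij}$. By RM and CO, $\max(u_{ij},v_{ij})>0$. Colour $(i,j)$ according to whether $v_{ij}\ge u_{ij}$. By the bipartite Ramsey theorem, every 2-colouring of a sufficiently large grid has a monochromatic $n\times n$ subgrid. After renumbering, and exchanging the roles of the two kinds of rules if necessary, we have $v_{ij}\ge u_{ij}$ and $v_{ij}>0$ for all $i\in[2]$ and $j\in[n-2]$.

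Let $\mathcal R=\{\alpha_1,\alpha_2,\beta_1,\dots,\beta_{n-2}\}$. For sufficiently large $\Lambda$, there are positive integers $w_{ij}$ with
$$\Lambda4^{-j}\le w_{ij}v_{ij}\le\tfrac54\Lambda4^{-j}.$$
Take $w_{ij}$ cases with facts $\mathcal F_{ij}$. Then $\{\alpha_1,\alpha_2\}$ is a repair.

Suppose that exactly $\beta_1,\dots,\beta_{j-1}$ have been deleted, where $j\le n-2$. The cases with second index below $j$ are consistent and contribute nothing, by RM. The other cases are inconsistent. The value of $\beta_j$ is at least $2\Lambda4^{-j}$, and that of any later $\beta_{j'}$ is at most $\frac58\Lambda4^{-j}$. The value of $\alpha_i$ is
$$\sum_{j'\ge j}w_{ij'}u_{ij'}\le\tfrac53\Lambda4^{-j}.$$
So $\beta_j$ is the unique top rule. By induction, the guided repair deletes exactly $\beta_1,\dots,\beta_{n-2}$. ∎

### Proof of Proposition 7

Define an increasing function by $w(0)=1$ and $w(p)=w(p-1)\,p(p+1)/\varepsilon$. Put
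$$\mathcal C(\mathcal B,r)=\begin{cases}
w(\nu(\mathcal B))&\text{if $r$ lies in a smallest repair of }\mathcal B,\\
w(\nu(\mathcal B)-1)&\text{if $r$ is non-free but lies in no smallest repair},\\
0&\text{if $r$ is free.}
\end{cases}$$
A set of rules is a repair iff it meets every minimal inconsistent subset. Rules in smallest repairs are therefore non-free, and $\mathcal C$ is well defined.

**Postulates.** RS and RM are immediate. CO holds because the facts are consistent, so every inconsistent case has a non-free rule.

Adding a rule that is free in a case changes neither its minimal inconsistent subsets nor any value in that case. This gives IN. Adding a new rule that is non-free raises $\nu$ from some $p$ to at least $p+1$. A previously non-free rule stays non-free, and its value changes from at most $w(p)$ to at least $w(p)$. So no value ever decreases, which gives MO.

**Guarantee.** Over the current cases, consider
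$$\Psi=\sum_{i=1}^N\left(\tau(\mathcal B_i)+\varepsilon\,\frac{\nu(\mathcal B_i)}{\nu(\mathcal B_i)+1}\right).$$
This quantity is nonnegative and initially less than $(\tau(\mathcal M)+\varepsilon)N$. Deleting a rule increases neither $\tau$ nor $\nu$ in any case. It suffices to show that every round lowers $\Psi$ by at least 1.

This is clear if the deleted rule $r$ lies in a smallest repair of some case. Otherwise, let $p=\max_i\nu(\mathcal B_i)\ge1$. Some rule has Σ-induced value at least $w(p)$, so $r$ does too. Each case contributes at most $w(p-1)$ to the value of $r$. Hence $r$ is non-free in at least $p(p+1)/\varepsilon$ cases. In each of them $\nu$ drops by at least 1, which lowers the corresponding summand by at least $\varepsilon/(p(p+1))$. Thus $\Psi$ drops by at least 1. ∎
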